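# Decidable and Undecidable Fragments of Coalition and Group Announcement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group Announcement Logic and Coalition Announcement Logic describe what agents can achieve by speaking truthfully in public. Both are undecidable, and the known proofs rely on knowledge about knowledge. We show that competition between speakers is a separate source of undecidability. With at least three agents, Coalition Announcement Logic is undecidable already for formulas that describe one round of announcements and do not nest knowledge operators. The corresponding fragment of Group Announcement Logic is $\Sigma_2^p$-complete. For at least three agents and finite models, we classify the fragments of the combined logic given by positive bounds on knowledge depth and on the number of rounds, and by a family of permitted coalitions. Such a fragment is decidable exactly when both bounds are one and the coalitions are linearly ordered by inclusion. All our undecidability results hold for arbitrary models as well.

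## 1 Introduction

Suppose that Cath is investigating a burglary, and that Ann and Bob are her witnesses. Ann saw that the burglar was tall, Bob saw that the burglar was left-handed, and Cath knows neither fact. Each witness makes one truthful public statement. Acting together, Ann and Bob can let Cath know both facts. Abilities of this kind are the subject of Group Announcement Logic (**GAL**) [2]. The witnesses may also have different interests. Ann can ensure that Cath learns the burglar's height whatever Bob says. She cannot ensure that Cath learns nothing else, because Bob speaks at the same time. Such claims belong to Coalition Announcement Logic (**CAL**) [3], a version of Coalition Logic [18] in which actions are announcements. Galimullin and Alechina [13] combined the two into Coalition and Relativised Group Announcement Logic (**CoRGAL**).

The claims in our example are of the simplest kind: there is one round of announcements, and the goals say only who knows which facts. Given a finite list of such claims, can we tell whether some distribution of information makes all of them true?

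Existing results do not answer this question. **GAL** and **CAL** are undecidable [4], lack the finite model property [8], and are $\Sigma^1_1$-hard in the presence of common knowledge [14]; see [6] for a survey. However, the reductions in [4, 14] move through a grid by nesting knowledge operators, and for **CAL** they use the coalition of all agents, which has no opponents. The search for decidable fragments is proposed in [13]. Natural options are to bound the depth of knowledge, to bound the number of rounds, to limit the coalitions, or to limit what can be announced, as has been done for arbitrary announcements in [7, 9].

We show that for three or more agents the question above is undecidable. This remains so if agents can only announce a propositional variable or stay silent. We then locate the boundary of decidability. In the table, $k\ge1$ bounds the depth of knowledge, $r\ge1$ bounds the number of rounds, and group operators are allowed in every row. Unless stated otherwise, an entry holds both for arbitrary and for finite models.

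| Fragment | Two agents | Three or more agents |
|---|---|---|
| $k=r=1$, no coalition operators | $\Sigma^p_2$-complete | $\Sigma^p_2$-complete |
| $k=r=1$, the coalitions form a chain | decidable | decidable on finite models |
| $k=r=1$, two coalitions are incomparable | decidable | undecidable |
| $k=1$, $r\ge2$ | open | undecidable |
| $k\ge2$ | undecidable | undecidable |

For three or more agents, the classification is thus complete on finite models. On arbitrary models it is complete for **GAL** and for **CAL**, while the general case of chains remains open.

Some of our ideas have relatives elsewhere. Like [4], we reduce from tilings. Our first construction is in the spirit of undecidability proofs for three-dimensional logics [16, 17]. The argument for chains adapts the finite Skolem hulls of stratified many-sorted logic [1], and the resulting dichotomy resembles the one for distributed synthesis [12].

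## 2 Fragments of Coalition and Relativised Group Announcement Logic

### 2.1 Syntax and Semantics

We fix a finite set $A$ of at least two agents and a countably infinite set $P$ of variables. The set $A$ is not part of the input of decision problems.

**Definition 2.1.** (Language) Formulas of **CoRGAL** are given by
$$\varphi ::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid[\varphi]\varphi\mid[G,\varphi]\varphi\mid[\!\langle G\rangle\!]\varphi,$$
where $p\in P$, $i\in A$ and $G\subseteq A$. We write $[G]$ for $[G,\top]$ and omit braces around single agents. The duals of $K_i$, $[\psi]$, $[G]$ and $[\!\langle G\rangle\!]$ are $\widehat K_i$, $\langle\psi\rangle$, $\langle G\rangle$ and $\langle\![G]\!\rangle$.

A formula is *epistemic* if it uses none of the last three constructs. Formulas of **CAL** have no group operators $[G,\chi]$, and those of **RGAL** have no coalition operators $[\!\langle G\rangle\!]$. **GAL** is the part of **RGAL** in which group operators have the form $[G]$.

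**Definition 2.2.** (Semantics) A model $M=(W,\sim,V)$ consists of a non-empty set of states, an equivalence relation $\sim_i$ for each agent, and a valuation. We write $[w]_i$ for the $i$-class of $w$, $\|\psi\|$ for the set of states satisfying $\psi$, and $M^\psi$ for the restriction of $M$ to this set. Let $\psi_G$ and $\chi_G$ range over conjunctions $\bigwedge_{i\in G}K_i\varphi_i$ with epistemic $\varphi_i$. Variables, connectives and $K_i$ have their usual meaning, and
$$\begin{array}{lcl}
(M,w)\models[\psi]\varphi&\text{iff}&(M,w)\models\psi\text{ implies }(M^\psi,w)\models\varphi,\\
(M,w)\models[G,\chi]\varphi&\text{iff}&(M,w)\models\chi\text{ and }\forall\psi_G:(M,w)\models[\psi_G\wedge\chi]\varphi,\\
(M,w)\models[\!\langle G\rangle\!]\varphi&\text{iff}&\forall\psi_G\,\exists\chi_{A\setminus G}:(M,w)\models\psi_G\to\langle\psi_G\wedge\chi_{A\setminus G}\rangle\varphi.
\end{array}$$

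In particular, $[\!\langle A\rangle\!]\varphi$ is equivalent to $[A]\varphi$. Recall that every formula without group and coalition operators is equivalent to an epistemic one [10].

**Definition 2.3.** (Fragments) The *knowledge depth* $kd$ and the *number of rounds* $rd$ are $0$ on variables, are unchanged by negation, and take maxima on conjunctions. The other cases are as follows.

| | $K_i\varphi$ | $[\psi]\varphi$ and $[G,\psi]\varphi$ | $[\!\langle G\rangle\!]\varphi$ |
|---|---|---|---|
| $kd$ | $1+kd(\varphi)$ | $kd(\psi)+kd(\varphi)$ | $kd(\varphi)$ |
| $rd$ | $rd(\varphi)$ | $1+\max\{rd(\psi),rd(\varphi)\}$ | $1+rd(\varphi)$ |

For a family $\mathcal G$ of subsets of $A$, the fragment $\mathcal L(k,r,\mathcal G)$ consists of the formulas with $kd\le k$ and $rd\le r$ in which $[\!\langle G\rangle\!]$ occurs only for $G\in\mathcal G$. The family is a *chain* if it is linearly ordered by inclusion.

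It is convenient to treat announcements as sets of states.

**Definition 2.4.** (Moves) A *choice* of agent $i$ at $(M,w)$ is a union of $i$-classes that contains $w$. A *move* is a choice that is *definable*, that is, the extension of an epistemic formula. The move $W$ is called *silence*, and a *profile* consists of one move for each agent. For a tuple $X=(X_i)_{i\in A}$ of choices, the states of $\bigcap_iX_i$ *survive*. We write $X\models\varphi$ if $\varphi$ holds at $w$ in the restriction of $M$ to these states.

The moves of $i$ are exactly the extensions of her truthful announcements $K_i\psi$, and they are closed under finite unions and intersections. Thus $[G]\varphi$ says that $X\models\varphi$ for all profiles in which the agents outside $G$ are silent. Formula $[\!\langle G\rangle\!]\varphi$ says that any moves of $G$ can be completed to a profile $X\models\varphi$.

A finite model is *named* if each state has a variable that is true only there and does not occur in the formula under consideration. In a named model, and in its restrictions, every choice is a move.

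A *test* is a formula $\widehat K_o\beta$ with $\beta$ propositional. A *goal* is a Boolean combination of variables and tests. A *one-shot statement* is a formula $[G]\gamma$ or $[\!\langle G\rangle\!]\gamma$ where $\gamma$ is a goal.

**Lemma 2.5.** *Whether $X\models\widehat K_o\beta$ does not depend on $X_o$* (independence). *If $X_i$ is the union of choices $Y$ and $Z$, then the test holds for $X$ iff it holds with $X_i$ replaced by $Y$ or with $X_i$ replaced by $Z$* (additivity).

*Proof.* Since $[w]_o\subseteq X_o$, the test holds iff $[w]_o\cap\|\beta\|\cap\bigcap_{i\ne o}X_i\ne\emptyset$. ∎

**Lemma 2.6.** *Every formula of $\mathcal L(1,1,\mathcal G)$ can be converted in polynomial time into an equivalent Boolean combination of one-shot statements from $\mathcal L(1,1,\mathcal G)$, without introducing knowledge operators of further agents.*

*Proof.* See Appendix A. ∎

We will also use the canonical model of multi-agent **S5** [10]. It has the following properties.

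- An $i$-class is the intersection of its *neighbourhoods*, that is, of the definable unions of $i$-classes that include it.
- The model is *compact*: if a family of definable sets has empty intersection, then so does a finite subfamily.
- Every satisfiable Boolean combination of epistemic formulas and of formulas $[G]\varphi$ and $[\!\langle G\rangle\!]\varphi$ with epistemic $\varphi$ is true at one of its states.

The first two are standard. The third holds because, by Definition 2.2 and the elimination of public announcements, the truth of such a combination at $w$ depends only on the epistemic theory of $w$.

### 2.2 Undecidable Fragments

We call a set of formulas *strongly undecidable* if no decidable set contains all its members that have a finite model and none of its unsatisfiable members. Satisfiability is then undecidable both on arbitrary and on finite models.

**Definition 2.7.** (Tilings) A *tile set* is a set $T\subseteq C^4$, where $C$ is a finite set of colours. Let $h=(1,0)$ and $v=(0,1)$. A *tiling* of $\mathbb N^2$, or of a torus $\mathbb Z_N^2$, gives a colour $col(u,d)$ to the edge from $u$ to $u+d$, for all $u$ and $d\in\{h,v\}$, so that
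$$(col(u,h),\ col(u,v),\ col(u+h,v),\ col(u+v,h))\in T\quad\text{for all }u.$$

Gurevich and Koryakov [15] (see also [5]) proved that no decidable set contains all tile sets that tile some torus and no tile set that fails to tile $\mathbb N^2$.

Whenever colours $\kappa_1,\kappa_2,\kappa_3$ are given, $\bigvee_{\kappa_4}$ ranges over the colours with $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)\in T$.

**Definition 2.8.** ($T$-systems) A *$T$-system* is a non-empty set $D$ with binary relations $\to_{d,\kappa}$, for $d\in\{h,v\}$ and $\kappa\in C$, such that:

- (S) for all $u\in D$ and $d$ there are $\kappa$ and $u'\in D$ with $u\to_{d,\kappa}u'$;
- (C) if $u\to_{h,\kappa_1}u_1$, $u\to_{v,\kappa_2}u_2$ and $u_1\to_{v,\kappa_3}u_3$, then $u_2\to_{h,\kappa_4}u_3$ for some $\kappa_4$ with $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)\in T$.

**Lemma 2.9.** *If there is a $T$-system, then $T$ tiles $\mathbb N^2$.*

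*Proof.* Use (S) to choose elements and colours along the bottom row, and then along each column. Condition (C) supplies the remaining horizontal colours, row by row. ∎

To prove strong undecidability, it therefore suffices to compute from $T$ a formula with two properties: any model of it yields a $T$-system, and any tiling of a torus yields a finite model of it.

In the first construction, grid points are moves. Each of three agents observes a relation between the moves of the other two.

**Proposition 2.10.** *Let $|A|\ge3$. The set of conjunctions of one-shot statements $[\!\langle G\rangle\!]\gamma$ is strongly undecidable. This remains true if the formulas $\varphi_i$ in Definition 2.2 range over any set of epistemic formulas that contains $\top$ and all variables.*

*Proof.* Identify three of the agents with $\mathbb Z_3$. For $d\in\{h,v,h+v\}$, let $|d|$ be the sum of its coordinates. For $i\in\mathbb Z_3$ take variables $f_{i,d}$ and $e_{i,d,\kappa}$, where $\kappa\in C$ if $|d|=1$ and $\kappa\in C^2$ if $|d|=2$. With $o$ the member of $\mathbb Z_3$ other than $i$ and $i+|d|$, put
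$$\lambda_{i,d,\kappa}:=\widehat K_oe_{i,d,\kappa}\wedge\neg\widehat K_of_{i,d},\qquad\lambda_{i,d}:=\bigvee_\kappa\lambda_{i,d,\kappa}.$$
Our formula is the conjunction of the following, for all $i\in\mathbb Z_3$, all $d,d'\in\{h,v\}$ and all colours:
$$\begin{array}{ll}
(1)&[\!\langle A\setminus\{0,1\}\rangle\!]\,\lambda_{0,h},\\
(2)&[\!\langle A\setminus\{i+2\}\rangle\!]\,(\lambda_{i,d}\to\lambda_{i+1,d'}),\\
(3)&[\!\langle A\rangle\!]\,(\lambda_{i,h,\kappa_1}\wedge\lambda_{i+1,v,\kappa_3}\to\lambda_{i,h+v,(\kappa_1,\kappa_3)}),\\
(4)&[\!\langle A\rangle\!]\,(\lambda_{i,v,\kappa_2}\wedge\lambda_{i,h+v,(\kappa_1,\kappa_3)}\to\bigvee_{\kappa_4}\lambda_{i+1,h,\kappa_4}).
\end{array}$$

*From a model to a $T$-system.* The agents outside $\mathbb Z_3$ are universally quantified in every conjunct, and we keep them silent. By independence, $\lambda_{i,d,\kappa}$ then depends only on the moves $X$ of $i$ and $Y$ of $i+|d|$. Write $(i,X)\to_{d,\kappa}(i+|d|,Y)$ if it holds.

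Let $D$ consist of the targets of $h$-arrows and $v$-arrows. It is non-empty by (1). Condition (S) follows from (2), because the reply of $i+2$ cannot change the antecedent. For (C), let $u=(i,X)$, $u_1=(i+1,Y)$, $u_2=(i+1,Y')$ and $u_3=(i+2,Z)$. Applying (3) to $X,Y,Z$ gives $u\to_{h+v,(\kappa_1,\kappa_3)}u_3$. Applying (4) to $X,Y',Z$ then gives the required arrow from $u_2$ to $u_3$.

*From a torus to a finite model.* Let $U=\mathbb Z_N^2$ be tiled, and put $col(u,h+v)=(col(u,h),col(u+h,v))$. Take $W=(U\cup\{*\})^3$ and $w=(*,*,*)$. Agent $i\in\mathbb Z_3$ sees exactly coordinate $i$, and all other agents have the universal relation. At a state $x$:

- $e_{i,d,\kappa}$ is true iff $x_i\in U$, $x_{i+|d|}=x_i+d$ and $\kappa=col(x_i,d)$;
- $f_{i,d}$ is true iff $x_i,x_{i+|d|}\in U$ and $x_{i+|d|}\ne x_i+d$;
- a fresh variable $q_{i,u}$ is true iff $x_i\in\{u,*\}$.

A choice of $i$ restricts coordinate $i$ to $U_i\cup\{*\}$ for some $U_i\subseteq U$. Formula $\lambda_{i,d,\kappa}$ holds iff, for some $u$,
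$$U_i=\{u\},\qquad U_{i+|d|}=\{u+d\},\qquad\kappa=col(u,d).$$
So (3) and (4) hold for all choices. The replies required by (1) and (2) are silence or announcements $K_iq_{i,u}$.

The only facts about moves used in either direction are that they are choices and that they include silence and the announcements $K_iq_{i,u}$. This proves the second claim. ∎

For the classification we need the same result with only two speakers. A speaker may now present her opponent with a set of many grid points. We deal with this by ordering the points so that only an extreme member of the set matters.

We use the following notation in the next two proofs. Two agents $a$ and $b$ are the *speakers*. A *sort* is an element of $\mathbb Z_2^2$, and directions are added to sorts modulo 2. Agent $a$ *owns* the sorts $00$ and $11$, and $b$ owns $10$ and $01$. We write $\bar s=s+h+v$ for the other sort with the same owner as $s$.

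**Proposition 2.11.** *Let $|A|\ge3$.*

1. *If $G$ and $H$ are incomparable under inclusion, then $\mathcal L(1,1,\{G,H\})$ is strongly undecidable.*
2. *The set of **GAL** formulas with $kd\le1$ and $rd\le2$ is strongly undecidable.*

*Proof.* For item 1, take $a\in G\setminus H$ and $b\in H\setminus G$. Let $Q_s$ be $[\!\langle G\rangle\!]$ if $a$ owns $s$, and $[\!\langle H\rangle\!]$ otherwise. For item 2, take any $a\ne b$, and let $Q_s$ be $[a]\langle b\rangle$ and $[b]\langle a\rangle$ respectively. In both cases fix a third agent $c$.

We use *markers* $m_s$, and *link variables* $e_{s,d,j,\kappa}$ and $f_{s,d,j}$ of *type* $(s,d)$. Here $s$ is a sort, $d\in\{h,v\}$, $j\in\{0,1\}$ and $\kappa\in C$. The *observers* of $m_s$ are all agents except the owner of $s$. The observers of a link variable are all agents except $a$ and $b$. Put
$$\pi_s:=\widehat K_cm_s\wedge\neg\widehat K_cm_{\bar s},\qquad
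\lambda_{s,d,\kappa}:=\bigvee_{j}(\widehat K_ce_{s,d,j,\kappa}\wedge\neg\widehat K_cf_{s,d,j}).$$
Our formula is the conjunction of all instances of the following:
$$\begin{array}{ll}
(5)&[A](\widehat K_cp\leftrightarrow\widehat K_op),\quad o\text{ an observer of }p,\\
(6)&[A](\widehat K_cp\to\widehat K_cm_s\wedge\widehat K_cm_{s+d}),\quad p\text{ of type }(s,d),\\
(7)&[A](\lambda_{s,h,\kappa_1}\wedge\lambda_{s,v,\kappa_2}\wedge\lambda_{s+h,v,\kappa_3}\to\bigvee_{\kappa_4}\lambda_{s+v,h,\kappa_4}),\\
(8)&\langle A\rangle\pi_{00},\\
(9)&Q_s(\pi_s\to\pi_{s+d}\wedge\bigvee_\kappa\lambda_{s,d,\kappa}).
\end{array}$$

*From a model to a $T$-system.* By (5) and independence, the value of $\widehat K_cp$ is unchanged when an observer of $p$ changes her move. Hence $\widehat K_cm_s$ and $\pi_s$ depend only on the move of the owner of $s$, and the tests of link variables depend only on the moves of the speakers.

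Let $D$ consist of the pairs $(s,X)$ where $X$ is a move of the owner of $s$ that makes $\pi_s$ true. For members of $D$, put $(s,X)\to_{d,\kappa}(s+d,Y)$ if $X$ and $Y$ make $\lambda_{s,d,\kappa}$ true. By (8), $D$ is non-empty.

In item 1, (S) follows directly from (9). In item 2, the reply to $X=\|\psi\|$ is some announcement $K_i\chi$ in $M^\psi$. Its extension is $X\cap Y$, where $Y=\|K_i[\psi]\chi\|$ is a move in $M$, so (S) follows again. This is the observation behind Proposition 2.10 of [13].

For (C), note that the four elements involved have the four different sorts. Call their moves $X_t$, $t\in\mathbb Z_2^2$, and let each speaker play the union of her two moves. Let $p$ have type $(t,d)$. By additivity, $\widehat K_cp$ holds for the unions iff it holds for one of the four pairs of original moves. Every pair other than $X_t,X_{t+d}$ contains $X_{\bar t}$ or $X_{\overline{t+d}}$. Such a pair falsifies $\widehat K_cm_t$ or $\widehat K_cm_{t+d}$, and so by (6) it falsifies $\widehat K_cp$. Thus each $\lambda_{t,d,\kappa}$ has the same value for the unions as for $X_t,X_{t+d}$, and (7) gives (C).

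*From a torus to a finite model.* By repeating the tiling, we may assume that $N$ is even. Let $U=\{0,\dots,N-1\}^2$. Order $\mathbb Z^2$ lexicographically; this order is invariant under translations. The sort of a point is its value modulo 2, and $U_a$ and $U_b$ are the sets of points whose sorts are owned by $a$ and by $b$. Take
$$W=(U_a\cup\{*\})\times(U_b\cup\{*\}),\qquad w=(*,*).$$
Agent $a$ sees exactly the first coordinate, $b$ sees exactly the second, and all other agents have the universal relation. We write $uu'$ for the state with coordinates $u$ and $u'$, in whichever order is appropriate.

Put $d_0=d$ and $d_1=(1-N)d$. For $u\in U$, exactly one of $u+d_0$ and $u+d_1$ lies in $U$, and it equals $u+d$ modulo $N$. For $u$ of sort $s$ and $u'$ of sort $s+d$:

- $m_s$ is true at $u*$;
- $e_{s,d,j,\kappa}$ is true at $uu'$ iff $u'=u+d_j$ and $\kappa=col(u,d)$;
- $f_{s,d,j}$ is true at $uu'$ iff $u'>u+d_j$ when $a$ owns $s$, and iff $u'<u+d_j$ when $b$ owns $s$.

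These variables are false elsewhere. We use fresh variables to make the model named.

A move of a speaker keeps $*$ and an arbitrary set of her points. If some point of sort $s$ is kept, the *leader* of $s$ is the least such point when $a$ owns $s$, and the greatest when $b$ does.

We claim that $\lambda_{s,d,\kappa}$ holds iff $s$ and $s+d$ have leaders $u$ and $u'$ with $u'=u+d$ modulo $N$ and $\kappa=col(u,d)$. Suppose that $a$ owns $s$; in the other case all inequalities are reversed. Let $x$ and $x'$ range over kept points of sorts $s$ and $s+d$. If $e_{s,d,j,\kappa}$ is true at $xx'$ and no $f_{s,d,j}$-state survives, then
$$u'\le u+d_j\le x+d_j=x'\le u',$$
so $x=u$ and $x'=u'$. Conversely, let $u'=u+d_j$ and $\kappa=col(u,d)$. Then $e_{s,d,j,\kappa}$ is true at $uu'$. Moreover, $x'\le u'\le x+d_j$ for all $x,x'$, so no $f_{s,d,j}$-state survives. This proves the claim, and with it (7).

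Conjunct (5) holds because all $p$-states lie in $[w]_o$ for every observer $o$ of $p$. Conjunct (6) holds because $u*$ and $u'*$ survive whenever $uu'$ does. For (8), agent $a$ keeps a single point of sort $00$. For (9), if the owner's move makes $\pi_s$ true and $u$ is the leader of $s$, then the other speaker keeps only $u+d$ modulo $N$. Otherwise she stays silent. As the model is named, these replies are also available after the owner's announcement, which is what item 2 requires. ∎

At knowledge depth two, a single group operator and two agents are enough.

**Proposition 2.12.** *Let $|A|\ge2$. The set of formulas $\alpha\wedge[A]\varphi$, where $\alpha$ and $\varphi$ are epistemic and have knowledge depth at most two, is strongly undecidable.*

*Proof.* Whenever a sort $s$ is given, $i$ denotes its owner and $j$ the other speaker. We use variables $e_{s,d,\kappa}$, and say that $e_{s,d,\kappa}$ *touches* the sorts $s$ and $s+d$. With $e$ ranging over these variables, put
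$$\nu_s:=\bigwedge_d\bigvee_\kappa\widehat K_ie_{s,d,\kappa}\ \wedge\bigwedge_{e\text{ does not touch }s}K_i\neg e.$$
Take the conjunction of all instances of the following, and merge the occurrences of $[A]$ into one:
$$\begin{array}{ll}
(10)&\widehat K_b\nu_{00}\wedge K_a\neg e\wedge K_b\neg e,\\
(11)&K_i(\widehat K_je_{s,d,\kappa}\to\nu_{s+d}),\\
(12)&[A](\widehat K_j\widehat K_ie_{s,d,\kappa}\to\widehat K_i\widehat K_je_{s,d,\kappa}),\\
(13)&[A]\big(\widehat K_j(\widehat K_ie_1\wedge\widehat K_ie_2)\wedge K_i(\widehat K_je_1\to\widehat K_je_3)\to\widehat K_i\widehat K_j\varepsilon\big).
\end{array}$$
In (13), $e_1=e_{s,h,\kappa_1}$, $e_2=e_{s,v,\kappa_2}$, $e_3=e_{s+h,v,\kappa_3}$ and $\varepsilon=\bigvee_{\kappa_4}e_{s+v,h,\kappa_4}$.

*From a model to a $T$-system.* We may work at a state $w$ of the canonical model. Agents other than the speakers stay silent. By (10), $R_a=\|\bigwedge_eK_a\neg e\|$ and $R_b=\|\bigwedge_eK_b\neg e\|$ are moves.

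Let $D$ consist of the pairs $(s,u)$ where $u$ is an $i$-class that satisfies $\nu_s$ and meets $[w]_j$. Put $(s,u)\to_{d,\kappa}(s+d,u')$ if $u\cap u'$ contains an $e_{s,d,\kappa}$-state. By (10), $D$ is non-empty.

For (S), formula $\nu_s$ gives a state $x\in u$ that satisfies some $e_{s,d,\kappa}$. Let $Y$ be any neighbourhood of $u'=[x]_j$. If $j$ plays $Y\cup R_j$ and $i$ is silent, the antecedent of (12) holds. So some surviving state of $[w]_i$ has an $e_{s,d,\kappa}$-state in its $j$-class. It is not in $R_j$, so it is in $Y$. By compactness, $u'$ meets $[w]_i$. By (11), $u'$ satisfies $\nu_{s+d}$, and hence $(s+d,u')\in D$.

For (C), let the classes $u,u_1,u_2,u_3$ have sorts $s,s+h,s+v,\bar s$ and be related as in its premise. Suppose that $u_2\cap u_3$ contains no $\varepsilon$-state. By compactness, the same is true of $Y_2\cap Y_3$ for some neighbourhoods $Y_2\subseteq\|\nu_{s+v}\|$ of $u_2$ and $Y_3=\|\psi\|$ of $u_3$. Put
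$$Y_0=\|\nu_s\|\supseteq u,\qquad Y_1=\|\nu_{s+h}\wedge\widehat K_j(e_3\wedge\psi)\|\supseteq u_1.$$
Let $i$ play $R_i\cup Y_0\cup Y_3$, and let $j$ play $R_j\cup Y_1\cup Y_2$.

The first conjunct in the antecedent of (13) holds, because the states of $u\cap[w]_j$, $u\cap u_1$ and $u\cap u_2$ survive. For the second, consider a surviving state whose $j$-class contains an $e_1$-state. This class is not in $R_j$. It is not in $Y_2$ either, since $e_1$ does not touch $s+v$. So it is in $Y_1$, and it contains an $e_3$-state from $Y_3$, which survives.

By (13), some $\varepsilon$-state survives. The variables of $\varepsilon$ touch neither $s$ nor $s+h$, so this state is outside $R_i$, $R_j$, $Y_0$ and $Y_1$. Hence it is in $Y_2\cap Y_3$, a contradiction.

*From a torus to a finite model.* Take the frame from Proposition 2.11, and read sums of points modulo $N$. Let $e_{s,d,\kappa}$ be true exactly at the states $uu'$ where $u$ has sort $s$, $u'=u+d$ and $\kappa=col(u,d)$. The class of a point of sort $s$ satisfies $\nu_s$, which gives (10) and (11).

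After any profile, the surviving states form a product that contains $(*,*)$. So both sides of (12) say that an $e_{s,d,\kappa}$-state survives.

The first conjunct in the antecedent of (13) gives kept points $u$, $u+h$ and $u+v$, where $u$ has sort $s$, $col(u,h)=\kappa_1$ and $col(u,v)=\kappa_2$. The second, applied to the class of $u+h$, shows that $u+h+v$ is kept and $col(u+h,v)=\kappa_3$. So the state with coordinates $u+v$ and $u+h+v$ survives, and it satisfies $\varepsilon$. ∎

### 2.3 Decidable Fragments

By Lemma 2.6, we may assume that the given formula $\varphi$ is a Boolean combination of $\ell$ one-shot statements, which contain $m$ tests in total. In each case we find a named model of computably bounded size. Decidability follows, because in a named model a one-shot statement can be evaluated by listing all choices.

Suppose that for each agent $i$ we have a finite partition $\Pi_i$ of $W$ into unions of $i$-classes, and let $R_i$ be the block that contains $w$. A choice of $i$ is *admissible* if it is a union of blocks of $\Pi_i$.

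**Lemma 2.13.** *Suppose that for every test $\widehat K_o\beta$ of $\varphi$ and every tuple $X$ of admissible choices,*
$$R_o\cap\|\beta\|\cap\bigcap_iX_i\ne\emptyset\quad\text{implies}\quad X\models\widehat K_o\beta.\tag{$*$}$$
*Then there is a named pointed model with at most $1+m\prod_i|\Pi_i|$ states in which each one-shot statement of $\varphi$ has the value that it gets at $(M,w)$ when moves are replaced by admissible choices.*

*Proof.* Let $W'$ contain $w$ and one state from each non-empty set $\|\beta\|\cap\bigcap_iZ_i$, where $\beta$ comes from a test and $Z_i\in\Pi_i$. Relate two states for $i$ iff they lie in the same block of $\Pi_i$. Keep the valuation of the variables of $\varphi$, and name the states by fresh variables.

The map $X_i\mapsto X_i\cap W'$ sends the admissible choices onto the new moves, and silence to silence. By the selection of $W'$, a test $\widehat K_o\beta$ holds for the image of $X$ iff the set in $(*)$ is non-empty. By $(*)$ and $[w]_o\subseteq R_o$, this is equivalent to $X\models\widehat K_o\beta$. So all goals keep their values. ∎

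Condition $(*)$ is automatic for tests with $R_o=[w]_o$.

**Proposition 2.14.** *Let $\mathcal G$ be a chain. Satisfiability of $\mathcal L(1,1,\mathcal G)$ on finite models is decidable. For formulas of this fragment whose knowledge operators all belong to one agent, satisfiability on arbitrary models coincides with satisfiability on finite ones.*

*Proof.* Number the agents $1,\dots,n$ so that every member of $\mathcal G$ is an initial segment. Let $(M,w)\models\varphi$ with $M$ finite, and let $R_i$ be the least move of $i$. For the one-shot statements of $\varphi$, fix the following:

- for each false $[G]\gamma$, a profile that refutes it;
- for each false $[\!\langle G\rangle\!]\gamma$, moves of $G$ to which there is no successful reply;
- for each true $[\!\langle G\rangle\!]\gamma$, a function that gives a successful reply to any moves of $G$.

We define finite Boolean algebras $B_1,\dots,B_n$ of subsets of $W$ in turn. Algebra $B_i$ is generated by $R_i$, by the moves of $i$ fixed in the first two items, and by her components of the replies from the third item. In the last case we consider only $G$ with $i\notin G$, and only replies to moves that lie in the algebras $B_j$, $j\in G$. These algebras are already defined, because $i\notin G$ implies $G\subseteq\{1,\dots,i-1\}$.

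There are at most $g_i=1+\ell\prod_{j<i}|B_j|$ generators, so $|B_i|\le2^{2^{g_i}}$. This bound is computable from $\varphi$.

Let $\Pi_i$ be the set of atoms of $B_i$. Its admissible choices are moves, and the block of $w$ is $R_i$. Restricting the agents to admissible choices preserves the value of every one-shot statement of $\varphi$: universal quantifiers have fewer instances, and all the witnesses needed for existential quantifiers remain available.

To check $(*)$, consider the union of the $o$-classes that are disjoint from $\|\beta\|\cap\bigcap_iX_i$. It is definable. If the test fails, this union contains $w$, so it is a move and includes $R_o$. Hence the set in $(*)$ is empty. Lemma 2.13 now gives a model of bounded size.

For the second claim, let $M$ be arbitrary and let all tests belong to $o$. Construct the algebras without the generators $R_i$. Then replace $\Pi_o$ by the partition into $[w]_o$ and the rest of $W$. By independence, this changes no truth value, and $(*)$ becomes automatic. ∎

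In general, the first claim does not transfer to arbitrary models through a finite model property. The following example strengthens the result of [8] for **CAL** with three or more agents.

**Proposition 2.15.** *For distinct agents $a,b,c\in A$, formula $[\!\langle a\rangle\!](\widehat K_cp\wedge\neg\widehat K_ap)$ is satisfiable, but has no finite model.*

*Proof.* In a finite model, let $a$ play her least move $R_a$. If a reply makes $\widehat K_cp$ true, then a $p$-state in $R_a$ survives. The verification of $(*)$ above shows that $\widehat K_ap$ is then true as well.

Now take $W=(\mathbb N\cup\{\infty\})\times\{0,1\}$ and $w=(\infty,0)$. Agent $a$ sees exactly the first coordinate, $b$ sees both, and the others see nothing. Let $p$ hold where the second coordinate is $1$. For $n\in\mathbb N$ let $q_n$ hold only at $(n,1)$, and let all other variables be false.

Exchanging $n$ and $\infty$ preserves every epistemic formula without $q_n$. So each move of $a$ contains $(n,1)$ for some $n\in\mathbb N$. The reply $K_b(p\to q_n)$, with the remaining agents silent, keeps $(n,1)$ and removes $(\infty,1)$. ∎

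Without coalition operators, or with two agents, compactness makes up for the absence of least moves.

**Lemma 2.16.** *In the canonical model, let $X$ be a tuple of choices with $X_i=W$ for $i\notin G$. There are tuples $Y$ and $Z$ of choices, also equal to $W$ outside $G$, that satisfy the same tests of $\varphi$ as $X$ and such that:*

1. *for $i\in G$, $Y_i$ is a union of at most $m+1$ classes;*
2. *every $Z_i$ is a move.*

*Proof.* Pick a surviving witness for each test true for $X$. For $i\in G$, let $Y_i\subseteq X_i$ be the union of the $i$-classes of $w$ and of these witnesses. Then $Y$ satisfies the same tests as $X$.

Being a finite union of classes, $Y_i$ is the intersection of the moves that include it. For each false test $\widehat K_o\beta$, the set $[w]_o\cap\|\beta\|\cap\bigcap_{i\in G}Y_i$ is empty. By compactness, it stays empty when each $Y_i$ is replaced by a suitable move that includes it. Let $Z_i$ be the intersection of the moves of $i$ obtained for the false tests. Since $Y_i\subseteq Z_i$, the true tests remain true. ∎

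**Proposition 2.17.** *Let $|A|\ge2$. Every satisfiable formula of $\mathcal L(1,1,\emptyset)$ has a model of polynomial size. Satisfiability of this fragment, and of its **GAL** formulas, is $\Sigma_2^p$-complete.*

*Proof.* Let $\varphi$ hold at $w$ in the canonical model. For each false statement $[G]\gamma$, take a refuting profile and replace it by the tuple $Y$ of Lemma 2.16. Let the blocks of $\Pi_i$ be $[w]_i$, the classes in these sets $Y_i$ with $i\in G$, and the rest of $W$. Then $|\Pi_i|\le\ell(m+1)+2$, and $(*)$ holds.

With admissible choices, the false statements remain false. The true ones remain true by item 2 of Lemma 2.16. Since $A$ is fixed, Lemma 2.13 gives a named model of polynomial size.

For the upper bound, guess this model, the values of the statements, and refutations of the false ones. Then check the true ones universally over all choices. The lower bound is proved in Appendix A. ∎

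**Proposition 2.18.** *Let $A=\{a,b\}$. For every $\mathcal G$, each satisfiable formula of $\mathcal L(1,1,\mathcal G)$ has a named model of at most exponential size.*

*Proof.* Again we work in the canonical model. The *pattern* of a choice of one agent is the set of the other agent's tests that it makes true. This is well defined by independence. The values of the one-shot statements are determined by the valuation at $w$, the sets of patterns available to $a$ and to $b$, and the two patterns of silence.

Each agent's moves have at most $2^m$ patterns. By Lemma 2.16, each pattern is also given by a union of at most $m+1$ classes. Form $\Pi_i$ from these classes as in the previous proof. Admissible choices then give all the patterns of moves and, by item 2 of Lemma 2.16, no others. Apply Lemma 2.13. ∎

### 2.4 Classification

We now collect the results.

**Theorem 2.19.** *Let $k,r\ge1$, and let $\mathcal G$ be a family of subsets of $A$.*

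1. *If $|A|\ge3$, satisfiability of $\mathcal L(k,r,\mathcal G)$ on finite models is decidable iff $k=r=1$ and $\mathcal G$ is a chain. In all other cases it is also undecidable on arbitrary models.*
2. *If $|A|\ge3$, the following holds both on finite and on arbitrary models. The fragment of **GAL** or **RGAL** with $kd\le k$ and $rd\le r$ is decidable iff $k=r=1$, and it is then $\Sigma_2^p$-complete. The corresponding fragment of **CAL** is undecidable.*
3. *If $|A|=2$, the following holds on both classes of models. The fragment $\mathcal L(1,1,\mathcal G)$ is decidable. For $k\ge2$, the fragments of **GAL** and of **CAL** with $kd\le k$ and $rd\le r$ are undecidable.*

*Proof.* Decidability is given by Propositions 2.14, 2.17 and 2.18. For $k\ge2$, undecidability follows from Proposition 2.12, which applies to **CAL** because $[A]$ is equivalent to $[\!\langle A\rangle\!]$. For $|A|\ge3$, Proposition 2.11 covers $r\ge2$ and families that are not chains, and Proposition 2.10 covers **CAL** with $k=r=1$. ∎

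Pauly [18] characterised the effectivity functions of strategic games by conditions that are easily checked when the set of outcomes is finite. Games of announcements admit no such characterisation.

Fix a finite $P_0\subseteq P$. The *outcome* of a profile lists, for each agent, the valuations of $P_0$ that she considers possible afterwards. The *effectivity function* of $(M,w)$ assigns to each coalition the sets of outcomes that it can force whatever the others announce.

**Corollary 2.20.** *Let $|A|\ge3$. Given $P_0$ and a function from coalitions to families of sets of outcomes, it is undecidable whether this is the effectivity function of some pointed model. The same holds for finite pointed models.*

*Proof.* Let $P_0$ contain the variables of a formula constructed in Proposition 2.10. The truth of this formula can be computed from the effectivity function, and there are finitely many candidate functions. A decision procedure for the candidates would therefore decide satisfiability of these formulas. ∎

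## 3 Conclusion

With three agents, the undecidability of coalition announcements needs neither higher-order knowledge, nor repeated announcements, nor complex messages. On finite models with three or more agents, we have found the exact boundary of decidability in terms of knowledge depth, rounds and permitted coalitions.

Two cases remain open. The first is $\mathcal L(1,1,\mathcal G)$ on arbitrary models, for three or more agents and a chain $\mathcal G$ that contains a coalition other than $\emptyset$ and $A$. Proposition 2.14 settles it when the goals concern a single agent, but Proposition 2.15 shows that infinite models matter in general. The second is the case of two agents, knowledge depth one and several rounds. Here one announcement can make another inexpressible, as in Dolgorukov's recent example [11], and the named models of Section 2.3 do not capture this effect. The exact complexity of the decidable fragments with coalition operators is also unknown.

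## A Proofs of Propositions

*Proof of Lemma 2.6.* Since $rd\le1$, the arguments of all announcement operators are epistemic. If $\beta$ is propositional, then $[\psi]\beta$, $[G,\psi]\beta$ and $[\!\langle G\rangle\!]\beta$ are equivalent to $\psi\to\beta$, $\psi\wedge\beta$ and $\beta$ respectively. Since $kd\le1$, these replacements remove all announcement operators from the scopes of knowledge operators.

In each remaining formula $[\psi]\gamma$ or $[G,\psi]\gamma$, formula $\psi$ is propositional and $\gamma$ can be written as a goal. Let $\gamma'$ result from replacing each test $\widehat K_o\beta$ by $\widehat K_o(\psi\wedge\beta)$. Then $[\psi]\gamma$ is equivalent to $\psi\to\gamma'$, and $[G,\psi]\gamma$ is equivalent to $\psi\wedge[G]\gamma'$.

Finally, a goal $\gamma$ outside all announcement operators is equivalent to $[\emptyset]\gamma$. The size of the formula grows at most quadratically. ∎

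*Proof of the lower bound in Proposition 2.17.* Take a quantified Boolean formula $\exists\bar p\,\forall q_1\dots\forall q_n\,\beta$ and two agents $a\ne b$. Obtain $\gamma$ from $\beta$ by replacing each $q_t$ by $\widehat K_bq_t$. For $0\le j\le n$, let the goal $\delta_j$ say that, for $1\le t\le n$, test $\widehat K_bq_t$ holds iff $t=j$. Consider
$$[a]\gamma\wedge\bigwedge_{j=0}^n\langle a\rangle\delta_j.$$

Suppose that this formula holds at $(M,w)$. By additivity, unions of the moves witnessing the $\delta_j$ give every assignment of truth values to the tests. So the values of $\bar p$ at $w$ witness the quantified Boolean formula.

Conversely, given such values, impose them on states $w_0,\dots,w_n$, and let $q_t$ be true only at $w_t$. Give $a$ the identity relation and all other agents the universal relation. At $w_0$, the move $\{w_0,w_j\}$ witnesses $\delta_j$, and every move of $a$ makes $\gamma$ true. ∎
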